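# Tight Work–Space Tradeoffs for Local Butterfly Counting in Graphs of Bounded Arboricity

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for per-vertex and per-edge butterfly counting keep a counter for every vertex or edge. We determine how much work is needed when less memory is available. The graph is given as read-only sorted adjacency lists, each exact count is printed once to a write-only stream, and all writable memory is charged.

For every fixed $\alpha\ge2$ and every $1\le S\le m$, the worst-case work for either problem, with $O(S)$ words of space on $m$-edge bipartite graphs of arboricity at most $\alpha$, is

$$\tilde\Theta\Big(\frac{m^{2-1/\alpha}}{S}+m\Big(\frac mS\Big)^{1-1/(\alpha-1)}\Big).$$

The lower bound is unconditional and covers randomized and parallel algorithms. A deterministic sequential algorithm attains the upper bound. In particular, for fixed $\alpha\ge3$, the space used by Shi and Shun's counting algorithms cannot be reduced polynomially without a polynomial increase in work.

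We also show that per-edge counting needs $\Omega(m^2/(S\log m))$ work on $n$-vertex graphs of arboricity $\alpha=\Theta(m/n)$, whenever $m/n$ exceeds a sufficiently large multiple of $\log n$. With $O(n)$ words, the $O(\alpha m)$ work bound can therefore be improved by at most a logarithmic factor.

## 1 Introduction

Butterflies, or $(2,2)$-bicliques, are the usual measure of cohesion in bipartite graphs. Many applications need *local* counts, meaning the number of butterflies through each vertex or each edge. For example, these counts are the input to tip and wing decomposition [11].

Building on Chiba and Nishizeki [7], Shi and Shun [12] compute local counts in $O(\alpha m)$ expected work and, with high probability, $O(\log m)$ span. Here the graph has $n$ vertices, $m$ edges and arboricity $\alpha$. Their algorithms use $O(\min(n^2,\alpha m))$ additional space, and their implementation processes wedges in batches when memory is short. Batching saves the space for the wedges, but the counters remain. This paper asks how far the space can be reduced by any method, and at what cost in work.

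We use the standard model for time–space tradeoffs: the input is read-only, the output is write-only, and $S$ measures all other memory. An array in which counts are accumulated is therefore charged to $S$. For fixed arboricity, we show that the answer is

$$\Phi_\alpha(m,S)=\frac{m^{2-1/\alpha}}{S}+m\Big(\frac mS\Big)^{1-1/(\alpha-1)}$$

up to polylogarithmic factors. The first term dominates for $S\le m^{1/\alpha}$, and the second for larger $S$. The table lists some values, with logarithmic factors omitted.

| Arboricity | Work with $O(1)$ words | Work with $\sqrt m$ words | Space for near-linear work |
|---|---|---|---|
| $2$ | $m^{3/2}$ | $m$ | $\sqrt m$ |
| $3$ | $m^{5/3}$ | $m^{5/4}$ | $m$ |
| $4$ | $m^{7/4}$ | $m^{4/3}$ | $m$ |

For the lower bounds we use the method of Borodin and Cook [5]. The main task is to build a sparse graph in which no large set of counts can be learned cheaply, although the algorithm may choose the set and follow adjacency lists in both directions. We make each count depend on $\alpha-1$ codegrees, and we hide the wedges that determine these codegrees behind random matchings.

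For the upper bound, we show that the difficult codegrees at a vertex are those among its $\alpha$ neighbors of highest degree. We then visit the vertices in an order that lets $S$ of them share one scan.

Our contributions, all in the model above, are the following.

**(1)** An unconditional $\Omega(\Phi_\alpha/\log^2m)$ lower bound for per-vertex and per-edge counting, for every fixed $\alpha\ge 2$ (Theorem 4.3).

**(2)** A sequential algorithm that matches it up to polylogarithmic factors for every $S$ (Theorem 5.6).

**(3)** An $\Omega(m^2/(S\log m))$ lower bound for per-edge counting at all densities above a constant times $\log n$ (Theorem 4.5). It is tight up to polylogarithmic factors when $S\le\max(m/n,m^{1/3})$ (Theorem 5.7).

**(4)** A separation between global and local counting, which have the same bounds in [12]. On degree-ordered inputs of arboricity $3$ with $O(\sqrt m)$ words, the global count takes $\tilde O(m)$ work (Theorem 5.8), while local counts take $\tilde\Theta(m^{5/4})$.

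## 2 Preliminaries

**Graph notation.** Graphs are simple and bipartite, with sides $U,V$ and no isolated vertices. We write $N(v)$ for the neighborhood of $v$, and $\operatorname{cod}(v,v')=|N(v)\cap N(v')|$ for the codegree. Let $\operatorname{bf}(\cdot)$ be the number of butterflies through a vertex or an edge. Choosing the other neighbor $v'$ of $a$ in a butterfly gives

$$\operatorname{bf}(av)=\sum_{v'\in N(a)\setminus\{v\}}\big(\operatorname{cod}(v,v')-1\big),\qquad \operatorname{bf}(a)=\frac12\sum_{v\in N(a)}\operatorname{bf}(av).\tag{1}$$

A graph has arboricity at most $\alpha$ if its edges split into $\alpha$ forests. Any $q$ vertices then span at most $\alpha q$ edges. Chiba and Nishizeki [7] proved that such a graph satisfies

$$\sum_{uv\in E}\min(\deg u,\deg v)\le2\alpha m.\tag{2}$$

We compare vertices by degree, breaking ties in favor of the smaller identifier, and speak of *higher* and *lower* vertices. An input is *degree-ordered* if its vertices are numbered from highest to lowest, as after the degree ranking of [12].

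**Model of computation.** The input is in compressed sparse row format, with every adjacency list sorted by identifier. It is read-only and allows random access. An algorithm has $O(S)$ writable words of $\Theta(\log m)$ bits, where $1\le S\le m$. It prints each required item once, together with its count, in any order. It cannot read its output.

Our lower bounds concern the worst-case expected work of randomized algorithms whose entire output is correct with probability at least $2/3$. They charge only for reading and printing. They apply to parallel algorithms of any span by sequential simulation, provided that $S$ includes the state of all live threads. The hard distributions depend on $S$.

The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log m$. When $\alpha$ is fixed, constants may depend on it. We put

$$\gamma=\min\{m^{1/\alpha},(m/S)^{1/(\alpha-1)}\},\qquad\text{so that}\qquad\Phi_\alpha=\Theta\Big(\frac{m^2}{\gamma S}\Big).$$

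**Primitives.** A degree lookup takes $O(1)$ work. An adjacency test or a dictionary operation takes $O(\log m)$ work. A heap merges $q$ sorted lists in $O(q)$ space and $O(\log m)$ work per entry.

## 3 Lower Bound Framework

Both lower bounds have the same two ingredients. Section 3.1 reduces the problem to a statement about shallow decision trees. Section 3.2 hides random bits in a graph without changing its degrees.

### 3.1 Stages

Fix an algorithm. Its state fits in $\sigma=\Theta(S\log m)$ bits, where we take $\sigma\ge\max(S,\log_2m)$. Put $r=2\sigma+3$.

Consider a distribution on inputs that all contain the same $K\le m$ designated items, called *targets*. The distribution is *$(\ell,t)$-hard* if every decision tree that reads at most $\ell$ input cells names $t$ distinct targets, with the correct parities of their counts, with probability at most $2^{1-r}$. The following is the Borodin–Cook argument [5].

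**Lemma 3.1.** *If there is an $(\ell,t)$-hard distribution with $1\le \ell\le K$, then the algorithm takes $\Omega(\ell K/t)$ expected work.*

*Proof.* If $t>K$, the cost of printing gives the bound. Otherwise, cut each run into stages of $\ell$ reads, the last possibly shorter. Give each stage its own string of random coins, and fix these strings. The index and starting state of a stage then determine a decision tree of depth at most $\ell$. Its answer is the first $t$ targets that it prints, if there are that many.

A correct run with at most $\lfloor K/t\rfloor$ stages has a stage that prints $t$ correct targets. By a union bound over indices and states, such a run occurs with probability at most $K2^\sigma2^{1-r}\le1/4$. Averaging over the coins, the algorithm makes at least $\ell\lfloor K/t\rfloor$ reads with probability at least $2/3-1/4$. ∎

### 3.2 Signed lifts

Give each edge $e$ of a bipartite *base graph* a sign $x_e\in\mathbb F_2$. Its *2-lift* (see [4]) has two copies $(v,0),(v,1)$ of each vertex $v$. For each base edge $uv$ and each $j\in\mathbb F_2$, it joins $(u,j)$ to $(v,j+x_{uv})$. We use three properties.

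**Counts.** A base butterfly with even sign sum lifts to two disjoint butterflies, and one with odd sign sum lifts to an 8-cycle. Every butterfly of the lift arises in the first way. Hence the count of a copy of a vertex or edge is the number of even base butterflies through the original.

**Locality.** Number the base vertices by nonincreasing degree, and give the two copies of each vertex consecutive numbers. The lift is then degree-ordered. Each of its sorted lists is a base list with every entry replaced by one of its copies. So, given the base graph, each input cell depends on at most one sign.

**Arboricity.** Suppose all vertices on one side of the base graph have degree at most $q$. The same holds in the lift. Giving distinct colors to the edges at each such vertex splits the lift into $q$ star forests.

## 4 Lower Bounds

### 4.1 Fixed arboricity

Fix $\alpha\ge2$ and let $m$ be large. Let $K$ be the largest power of two with $6\alpha K\le m$, and let $s$ be the least power of two with $s\ge4\alpha r$. Thus $K=\Theta(m)$ and $s=\Theta(S\log m)$.

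#### 4.1.1 Parameters

We set $s_2=\dots=s_{\alpha-1}=s$, and choose $g$ and $s_1$ in one of two ways.

- **Case I:** $s\le K^{1/\alpha}/16$. Let $g$ be the largest power of two that is at most $K^{1/\alpha}/8$, and let $s_1=1$. Here $s\le g$.
- **Case II:** $s>K^{1/\alpha}/16$. Let $g$ be the largest power of two that is at most $(K/s)^{1/(\alpha-1)}/8$, and let $s_1=s$.

In Case II we may assume $\alpha\ge3$ and $g\ge1$. Otherwise $\Phi_\alpha=O(m\log m)$, and the cost of printing already gives the bound we want. We claim that

$$K\ge64g^2s_i\quad(1\le i<\alpha),\qquad g\le\gamma.\tag{3}$$

In Case I we have $64g^2\le K$, and $64g^2s\le 64g^3\le K$ when $\alpha\ge3$. Also $g^{\alpha-1}S\le g^\alpha\le m$. In Case II we have $64g^2\le K/s$ and $g^{\alpha-1}\le m/S$, and the lower bound on $s$ gives $g\le K^{1/\alpha}$. This proves (3).

#### 4.1.2 Construction

One side of the base graph consists of *hubs*, in classes $H_0,\dots,H_{\alpha-1}$. Here $|H_0|=g$ and $|H_i|=gs_i$ for $i\ge1$. The other side consists of probes and links.

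There are $K$ *probes*. A probe is adjacent to one hub in each class, so it is described by a tuple $(b,d_1,\dots,d_{\alpha-1})$. Its *pairs* are $(b,d_1),\dots,(b,d_{\alpha-1})$.

We need the probes to be well spread. A *box* is a set of tuples of the form

$$\Pi\times F_2\times\dots\times F_{\alpha-1}\ \text{ in Case I},\qquad H_0\times F_1\times\dots\times F_{\alpha-1}\ \text{ in Case II},$$

where $\Pi\subseteq H_0\times H_1$ and $F_i\subseteq H_i$ all have size $s$.

**Lemma 4.1.** *For some $t=O(s\log m)$, the probes can be chosen so that every box contains fewer than $t$ of them.*

*Proof.* Choose the $K$ tuples independently and uniformly. A box has measure $s/g^\alpha$ in Case I and $1/g^{\alpha-1}$ in Case II. Both are at most $16^\alpha s/K$. So a box receives at least $t$ probes with probability at most $(e16^\alpha s/t)^t$. There are at most $K^{\alpha s}$ boxes. Any integer $t>\max(2e16^\alpha s,\ \alpha s\log_2K)$ therefore works. ∎

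Fix these probes. For each $i\ge1$, add $L_i=K/(gs_i)$ *layers* of class $i$. A layer contains $gs_i$ vertices of degree two, called *links*. Each $b\in H_0$ is adjacent to its own fixed set of $s_i$ links in the layer. A uniformly random bijection matches the links of the layer to $H_i$. These matching edges get uniformly random signs, and all other edges get sign $0$. All random choices are independent. A link adjacent to $b$ and $d$ *joins* the pair $(b,d)$.

The degrees do not depend on the bijections. We number the vertices by nonincreasing degree, keeping each layer contiguous, and take the 2-lift as the input. It has $(6\alpha-4)K\le m$ edges and arboricity at most $\alpha$.

Each probe $a$, with neighbor $b\in H_0$, gives one target. This is the vertex $(a,0)$ for per-vertex counting, and the edge from $(a,0)$ to $(b,0)$ for per-edge counting.

In a base butterfly through $a$, the opposite vertex is either another probe or a link joining a pair of $a$. Butterflies of the first kind are fixed and even. Those of the second kind contain $ab$ and exactly one randomly signed edge. So in both problems, given the bijections, the parity of the target of $a$ is

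$$\text{a constant}\ +\ \sum_{\text{links }c\text{ joining a pair of }a}x_c,\tag{4}$$

where $x_c$ is the random sign at $c$.

#### 4.1.3 Analysis

**Lemma 4.2.** *This distribution is $(\ell,t)$-hard for $\ell=K/(8g)$.*

*Proof.* The list of a hub in $H_i$, $i\ge1$, has one entry for each layer of class $i$, at a fixed position. Thus every cell that is not fixed is determined by the matching edge and sign of one link. That link is specified either by its name, or by its layer and its hub in $H_i$. On each read we *reveal* this link, its hub and its sign. This only helps the tree.

Condition on a leaf that names $t$ targets. In each layer, the unrevealed links are uniformly matched to the remaining hubs. These matchings and the unrevealed signs are independent, and the signs are uniform.

Call $d\in H_i$ *exposed* if more than $L_i/4$ of its links are revealed. Call a layer of class $i$ *crowded* if more than $s_i/2$ of its links are revealed. Since $\ell=s_iL_i/8$, class $i$ has at most $s_i/2$ exposed hubs and at most $L_i/4$ crowded layers. In particular, no hub of $H_1$ is exposed in Case I.

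A layer of class $i$ is *open* for $d\in H_i$ if it is not crowded and its link to $d$ is unrevealed. Every unexposed hub in $H_i$ has at least $L_i/2$ open layers.

*Choosing pairs.* We greedily choose probes $a_1,\dots,a_{2r}$ among those named, together with pairs $p_1,\dots,p_{2r}$. We require that $p_j$ is a pair of $a_j$, that its second hub is unexposed, and that it is not a pair of $a_1,\dots,a_{j-1}$.

Suppose this process stops early. The chosen probes have at most $2r(\alpha-1)\le s/2$ pairs in total. Every pair of every named probe is either one of these or has an exposed second hub. So the named probes use at most $s$ hubs in each $H_i$, $i\ge1$. In Case I they also use at most $s$ pairs in $H_0\times H_1$. All $t$ of them then lie in one box, contrary to Lemma 4.1.

*Most pairs have a hidden link.* Call $p_j$ *dead* if no unrevealed link joins it. Fix a set $Z$ of $r$ of the chosen pairs. Consider a layer of class $i$, and the $z$ pairs of $Z$ for whose second hub it is open. We claim that the layer joins none of these pairs with probability at most $e^{-z/(4g)}$. Assume $z\ge1$.

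If $s_i=s$, uncover the links of the relevant second hubs one at a time. There are at most $r\le s/4$ such hubs. Every $b\in H_0$ starts with at least $s/2$ available links, so it always has at least $s/4$. The layer has $gs$ links in all. A hub that belongs to $f$ of the pairs therefore realizes one of them with probability at least $f/(4g)$, whatever happened earlier. Multiplying gives the claim.

If $s_i=1$, nothing in the layer is revealed, so it is a uniform bijection between two sets of size $g$. We have $z\le s\le g$. By inclusion–exclusion, some pair is joined with probability at least

$$\frac zg-\binom z2\frac1{g(g-1)}\ge\frac z{2g},$$

which again gives the claim.

Each pair of $Z$ in class $i$ is counted in at least $L_i/2$ layers, and $L_i/(8g)\ge8$ by (3). So all of $Z$ is dead with probability at most $e^{-8r}$. Hence at least $r$ of the $2r$ pairs are dead with probability at most $4^re^{-8r}\le2^{-r}$.

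*Guessing the parities.* Fix bijections for which at least $r$ pairs are not dead. Select one unrevealed link on each of $r$ such pairs, and fix all other signs. By (4), the sign selected on $p_j$ affects the parity of $a_j$ and that of no earlier chosen probe. The resulting $r$ equations form a triangular system with ones on the diagonal. They all hold with probability $2^{-r}$.

In total, the leaf is correct with probability at most $2^{1-r}$. ∎

Lemma 3.1 now gives $\Omega(K^2/(gs\log m))$ work. Since $g\le\gamma$ and $s=O(S\log m)$, we have proved the following.

**Theorem 4.3.** *Fix $\alpha\ge2$. With $O(S)$ words, per-vertex and per-edge butterfly counting on graphs with at most $m$ edges and arboricity at most $\alpha$ each require $\Omega(\Phi_\alpha(m,S)/\log^2m)$ expected work. This holds even if the input is degree-ordered and only the parities of the counts are required.*

### 4.2 Growing arboricity

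We now let the arboricity grow with the graph. Let $k\le N\le n$ be powers of two with $k\ge c_0\log n$, where $c_0$ is a sufficiently large absolute constant and $n$ is large. Put $\varepsilon=1/128$. We encode a triple matrix product and adapt Abrahamson's rigidity argument [1] to the case in which one factor is sparse. Ranks are over $\mathbb F_2$.

**Lemma 4.4.** *There are binary matrices $P$, of size $n\times N$, and $R$, of size $k\times k$, such that:*

*(a) each row of $P$ has at most $k$ ones;*

*(b) $\operatorname{rank}P[I,J]\ge\frac12\min(|I|,N/4)$ whenever $|I|\ge N/k$ and $|J|\ge(1-\varepsilon)N$;*

*(c) $R[I,J]$ has full row rank whenever $|I|=\varepsilon k$ and $|J|\ge(1-\varepsilon)k$.*

*Proof.* Consider a vector whose entries are independently $1$ with probability $p\le1/2$. It lies in a given subspace of codimension $c$ with probability at most $(1-p)^c$, because membership determines some $c$ coordinates from the others (cf. [10]). We also use $\binom M{\varepsilon M}\le(e/\varepsilon)^{\varepsilon M}\le e^{M/16}$.

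Draw the entries of $P$ with $p=k/(2N)$. By a Chernoff bound, (a) fails with probability at most $ne^{-k/6}$.

For (b), it suffices to treat $|I|=q\in[N/k,N/4]$ and $|J|=(1-\varepsilon)N$. Given the earlier rows of $P[I,J]$, the next one lies in their span with probability at most $(1-p)^{N/2}\le e^{-k/4}$. So the rank is below $q/2$ with probability at most $2^qe^{-kq/8}$. There are at most $n^qe^{N/16}\le n^qe^{kq/16}$ choices of $I$ and $J$. Thus (b) fails with probability at most $\sum_{q\ge1}(2ne^{-k/16})^q$. For large $c_0$, the two failure probabilities sum to less than one.

A uniformly random $R$ violates (c) with probability at most $e^{k/8}\cdot k2^{-k/2}<1$. ∎

**Construction.** Let $t$ be the least power of two with $t\ge32r/\varepsilon$. Let $N$ be the median of $k$, $t/2$ and $n$. The base graph has sides $A\cup C$ and $B\cup D$. The sets $A$ and $D$ index the rows and columns of $P$, and $B$ indexes the rows of $R$.

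Split $D$ into groups of size $k$. For each group and each *color* $j\in\{1,\dots,k\}$, put into $C$ exactly $n/N$ vertices of color $j$, each adjacent to the whole group. Thus $|C|=n$. These edges get independent uniform signs. The remaining edges have sign $0$:

- every $a\in A$ is adjacent to every $b\in B$;
- $a\in A$ is adjacent to $d\in D$ if $P(a,d)=1$;
- $b\in B$ is adjacent to the vertices of color $j$ if $R(b,j)=1$.

The lift has between $4n$ and $8n$ vertices, and between $4kn$ and $8kn$ edges. Degrees in $A\cup C$ are at most $2k$, so its arboricity is $\Theta(k)$.

The targets are the $K=kn$ edges from $(a,0)$ to $(b,0)$. Let $X(d,j)\in\mathbb F_2$ be the sum of the $n/N$ signs between $d$ and color $j$. In a base butterfly through $ab$, only the edge opposite $ab$ can have a random sign. So the parity of this target is a constant plus $(PXR^{\mathsf T})(a,b)$.

**Analysis.** Let $\ell=\varepsilon^2kn$. On each read, reveal the sign on which the cell depends, if any. Condition on a leaf that names $t$ targets.

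Call an entry of $X$ *known* if all its signs are revealed. At most $\varepsilon^2kN$ entries are known, and the others are independent and uniform. Let $J\subseteq D$ be the set of rows with at most $\varepsilon k$ known entries. Then $|J|\ge(1-\varepsilon)N$.

Let $I_b$ be the set of $a$ for which the leaf names $ab$. We have $|I_b|\le\min(t,n)\le2N$. Call $b$ *useful* if $|I_b|\ge N/k$. Useful vertices account for at least $t/2$ of the named targets. Indeed, if $N=k$, every $b$ with $I_b\ne\emptyset$ is useful. Otherwise $N\le t/2$, and the remaining vertices account for fewer than $N$ targets.

Let $B'$ consist of the $\varepsilon k$ vertices with largest $|I_b|$. Its useful members account for at least $\varepsilon t/2$ targets. Fix the rows of $X$ outside $J$. By (c), the submatrix $(XR^{\mathsf T})[J,B']$ is uniform, so its columns are independent. By (b), every useful $b$ has $\operatorname{rank}P[I_b,J]\ge|I_b|/16$. The leaf is therefore correct with probability at most $2^{-\varepsilon t/32}\le2^{-r}$.

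Lemma 3.1 gives $\Omega((kn)^2/r)$ work, which is our second lower bound.

**Theorem 4.5.** *Let $k,n$ be powers of two with $c_0\log n\le k\le n$. Consider graphs with $\Theta(n)$ vertices, $m=\Theta(kn)$ edges and arboricity $\alpha=\Theta(k)$. With $O(S)$ words, per-edge butterfly counting on these graphs requires*

$$\Omega\Big(\frac{m^2}{S\log m}\Big)=\Omega\Big(\frac{\alpha m}{\log m}\cdot\frac nS\Big)$$

*expected work, even on degree-ordered inputs and even for the parities of the counts.*

## 5 Counting Algorithms

We now match Theorem 4.3. In Sections 5.1–5.4, $\alpha\ge2$ is fixed and the input need not be degree-ordered. Put $\Lambda=m/\gamma$. Since $\gamma^{\alpha-1}S\le m$ and $\gamma^\alpha\le m$, we have

$$m\le\Big(1+\frac\gamma S\Big)\gamma^{\alpha-2}m\le\frac{2m^2}{\gamma S}=\frac{2m\Lambda}S=O(\Phi_\alpha).\tag{5}$$

### 5.1 Heads and tails

The *head* of a vertex $a$ consists of its $\alpha$ highest neighbors, or all its neighbors if there are fewer. The other neighbors form its *tail*. One scan of $N(a)$ finds the head. Define

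$$w(a)=\sum_{v\in N(a)}\min(\deg a,\deg v),\qquad\tau(a)=\deg a+\sum_{v\in\operatorname{tail}(a)}\deg v.$$

We call $w(a)$ the *weight* of $a$, and write $w(I)$ for the total weight of a set $I$. Scanning the lists of $a$ and of all its lower neighbors costs $O(w(a))$. By (2), the weights sum to at most $4\alpha m$. Scanning the lists of all tail neighbors is almost as cheap.

**Lemma 5.1.** $\sum_a\tau(a)=O(\alpha m\log m)$.

*Proof.* For an integer $\Delta\ge1$, let $Y$ be the set of vertices of degree at least $\Delta$, so $|Y|\le2m/\Delta$. The tail of $a$ has $\max(0,|N(a)\cap Y|-\alpha)$ members in $Y$.

Let $A\subseteq U$ be the set on which this number is positive. There are at most $\alpha(|A|+|Y\cap V|)$ edges between $A$ and $Y\cap V$. So the numbers sum to at most $\alpha|Y\cap V|$ over $U$, and by symmetry to at most $\alpha|Y|\le2\alpha m/\Delta$ over all vertices. Summing over $\Delta\le m$ counts each tail neighbor $v$ exactly $\deg v$ times. ∎

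A *head pair* is a pair of distinct vertices contained in some head.

**Lemma 5.2.** *Given a vertex $h$ and a stored set $Q$ of head pairs containing $h$, their codegrees can be computed in $\tilde O(w(h))$ work and $O(1+|Q|)$ space.*

*Proof.* Every head containing $h$ belongs to a neighbor of $h$, so $|Q|\le\alpha\deg h$. For each $c\in N(h)$, intersect $N(c)$ with the partners of $h$ in $Q$, and increment the corresponding counters. Traversing the shorter list and searching the other costs $\tilde O(\min(\deg c,\alpha\deg h))$. ∎

### 5.2 Computing the head codegrees

We show how to visit each vertex once, with the codegrees of all pairs in its head available at the visit.

Call $a$ *easy* if at most one member of its head is higher than $a$. Every pair in its head then contains a vertex of degree at most $\deg a$. We can therefore process all easy vertices directly in $\tilde O(m)$ work. The other vertices are *hard*.

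**Intervals and blocks.** A vertex is a *giant* if its weight exceeds $\Lambda$. We partition the identifiers greedily into *intervals*. A giant forms an interval by itself. An *ordinary* interval grows until its weight reaches $\Lambda$, the next vertex is a giant, or the identifiers run out. There are $O(\gamma)$ intervals, and each ordinary one has weight at most $2\Lambda$.

We do not store this partition. An interval can be recovered from its left end in $O(\Lambda)$ work, because the evaluation of a weight can stop once it exceeds $\Lambda$. We group the intervals into $O(1+\gamma/S)$ *blocks*, each made of at most $S$ consecutive intervals.

**Types.** List the head of a hard vertex as $h_0,\dots,h_q$, where $1\le q\le\alpha-1$. The giants come first and then the other members, each in order of identifier. The *type* of the vertex is $(J,I_1,\dots,I_q)$, where $J$ is the block of $h_0$ and $I_i$ is the interval of $h_i$.

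We run through all possible types with nested loops, storing the giants of the current block $J$. Given a head, we can test in $\tilde O(1)$ work whether it has the current type. We try each ordering with $h_0\in J$ and $h_i\in I_i$. For such an ordering we know which members are giants, so we can check whether it is the prescribed ordering.

To enumerate the hard vertices of the current type, we go through each $i\ge1$, each $h\in I_i$ and each lower neighbor $a$ of $h$, and compute the head of $a$. We report $a$ if it is hard and has this type, $h=h_i$, and $i$ is the least positive index for which $h_i$ is higher than $a$. Such an index exists for every hard vertex. Each vertex of the type is therefore reported exactly once, and the enumeration takes $\tilde O(\sum_iw(I_i))$ work.

**Processing a type.** We enumerate the type twice.

1. The first pass collects the head pairs that consist of two giants. One member of such a pair is the only vertex of some $I_i$. The other is a giant of $J$ or of some $I_j$. So there are $O(S)$ distinct pairs. By Lemma 5.2, we compute and store their codegrees in $\tilde O(\sum_iw(I_i))$ work.

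2. The second pass collects the vertices in batches of $S$. Each remaining pair $\{h_i,h_j\}$, with $i<j$, has $h_j$ in an ordinary interval $I_j$, because giants are listed first. We group the pairs of the batch by $h_j$ and apply Lemma 5.2 once per group. This costs $\tilde O(\Lambda)$, plus $\tilde O(1)$ per vertex. We then visit the vertices of the batch.

There are $O((1+\gamma/S)\gamma^{\alpha-1})$ types. Each costs $\tilde O(\Lambda)$ for advancing the interval loops and for its last, partial batch. Finding the blocks costs $O(m)$ in total. The quantities $\sum_iw(I_i)$ add up to $O((1+\gamma/S)\gamma^{\alpha-2}m)$ over all types. Finally, there are $O(m/S)$ full batches. By (5), we obtain the following.

**Lemma 5.3.** *In $\tilde O(\Phi_\alpha)$ work and $O(S)$ space, we can visit every vertex exactly once with the codegrees of all pairs in its head available.*

### 5.3 Small vertices

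Call a vertex *small* if its degree is at most $\Lambda$, and *large* otherwise. When we visit a small vertex $a$, we evaluate (1). For each $v\in N(a)$, we need the sum of $\operatorname{cod}(v,v')$ over the other neighbors $v'$ of $a$.

The terms with both vertices in the head are already available. A term with exactly one vertex in the head is computed by scanning the list of the tail vertex and testing adjacency. All these terms cost $\tilde O(\tau(a))$.

For the remaining terms, split the tail into chunks of $S$ vertices, the last possibly shorter. Fix a chunk $T$ and keep one counter for each $v\in T$. For each chunk $T'$, including $T$, merge the lists of the vertices in $T\cup T'$. When the merge reaches a vertex $c$, add $|N(c)\cap(T'\setminus\{v\})|$ to the counter of each $v\in T\cap N(c)$. After the last $T'$, the sums for $T$ are complete and its counters can be reused. Each list takes part in $O(\lceil\deg a/S\rceil)$ merges.

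We print the count of $a$ and of each edge whose lower endpoint is $a$. The visit costs $\tilde O((1+\Lambda/S)\tau(a))$. Lemmas 5.1 and 5.3, together with (5), give the following.

**Lemma 5.4.** *The counts of all small vertices, and of all edges with a small endpoint, can be printed in $\tilde O(\Phi_\alpha)$ work and $O(S)$ space.*

### 5.4 Large vertices

Fewer than $2\gamma$ vertices and at most $2\alpha\gamma$ edges remain. We handle them $S$ at a time.

**Lemma 5.5.** *The counts of any $S$ given edges or vertices can be computed in $\tilde O(m)$ work and $O(S)$ space. For edges, the work is $O(\alpha^2m\log m)$ even if $\alpha$ is not fixed.*

*Proof.* **Per edge.** Let $F$ be the given set of edges. Orient $F$ with out-degrees at most $2\alpha$ by repeatedly removing a vertex of minimum degree in $F$.

Let $\lambda_c(x)$ be the number of lower neighbors of $c$ that are adjacent to $x$. For an edge $xy$, count the walks of length three from $x$ to $y$ according to the higher endpoint of their middle edge. This gives

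$$\operatorname{bf}(xy)+\deg x+\deg y-1=\sum_{c\in N(y)}\lambda_c(x)+\sum_{c\in N(x)}\lambda_c(y).$$

For each vertex $c$, scan its list and the lists of its lower neighbors. Mark the endpoints of $F$ that occur, and compute $\lambda_c$ on them. An edge receives a nonzero contribution from $c$ only if both its endpoints are marked. So it suffices to examine the out-edges of the marked vertices. This costs $O(\alpha w(c)\log m)$, and summing over $c$ proves the claim.

**Per vertex.** Let $X$ be the given set of vertices, and store their heads. A butterfly through $a\in X$ consists of an opposite vertex $c\ne a$ and two common neighbors $b,d$. We count three kinds separately.

*(i) $\{b,d\}\not\subseteq\operatorname{head}(c)$.* For each $c$, scan the lists of its tail neighbors. This finds $x_a=|\operatorname{tail}(c)\cap N(a)|$ for those $a\in X\setminus\{c\}$ with $x_a>0$. For these $a$, compute $y_a=|\operatorname{head}(c)\cap N(a)|$ by adjacency tests, and add $\binom{x_a}2+x_ay_a$. The work is $\tilde O(\sum_c\tau(c))$.

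*(ii) $\{b,d\}\subseteq\operatorname{head}(c)\cap\operatorname{head}(a)$.* The heads of $X$ contain $O(S)$ pairs. One pass over the graph finds how many heads contain each of them. For each pair in its head, $a$ receives that number minus one.

*(iii) $\{b,d\}\subseteq\operatorname{head}(c)$ but $\{b,d\}\not\subseteq\operatorname{head}(a)$.* Let $X_b=\{a\in X:b\in\operatorname{tail}(a)\}$, which one scan of $N(b)$ determines. For each vertex $v$, compute $\operatorname{head}(v)$ and $X_v$, and then do the same for each lower neighbor in turn. In $\tilde O(\sum_v w(v))$ total work, this makes both sets available at both ends of every edge.

For each ordered adjacent pair $(c,b)$ with $b\in\operatorname{head}(c)$, test each $a\in X_b\setminus\{c\}$ against each $d\in\operatorname{head}(c)\setminus\{b\}$. If they are adjacent, add $1$ to the count of $a$ when $d\in\operatorname{head}(a)$. Otherwise add $1/2$, since the butterfly is also found with $b$ and $d$ exchanged. The number of tests is at most $\alpha\sum_b\deg(b)|X_b|\le\alpha\sum_a\tau(a)$.

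By Lemma 5.1, all three kinds take $\tilde O(m)$ work. ∎

We apply Lemma 5.5 to $O(1+\gamma/S)$ batches, which is within the bound (5). Together with Lemma 5.4 and Theorem 4.3, this determines the tradeoff.

**Theorem 5.6.** *Fix $\alpha\ge2$ and let $1\le S\le m$. On graphs of arboricity at most $\alpha$, a deterministic sequential algorithm prints all per-vertex and per-edge butterfly counts in $\tilde O(\Phi_\alpha(m,S))$ work and $O(S)$ words. For each of the two problems, this work is optimal up to polylogarithmic factors.*

### 5.5 General graphs

We finish with two simpler algorithms that allow any arboricity.

**Per edge.** Lemma 5.5 gives $\tilde O(\alpha^2m^2/S)$ work directly. For a bound independent of $\alpha$, consider at most $S$ edges $uv$ with a common endpoint $u$. Merge the lists $N(v)$. For each distinct $u'\ne u$ that appears, compute $\operatorname{cod}(u,u')$ by scanning $N(u')$. Add $\operatorname{cod}(u,u')-1$ to each edge $uv$ with $u'\in N(v)$. By (1), this counts the whole batch in $\tilde O(m)$ work.

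If we assign each edge to its higher endpoint, there are at most $n+m/S$ batches. Alternatively, we can form batches only at vertices of degree at least $S$, which gives $O(m/S)$ batches. Each remaining edge is then counted directly in $\tilde O(S^2)$ work.

**Theorem 5.7.** *Per-edge counting can be done in $O(S)$ words and*

$$\tilde O\big(\min\{\alpha^2m^2/S,\ \ m^2/S+nm,\ \ m^2/S+mS^2\}\big)$$

*work. Hence Theorem 4.5 is tight up to polylogarithmic factors if $S\le\max(m/n,m^{1/3})$, or if $\alpha$ is polylogarithmic.*

**Global count.** Suppose the input is degree-ordered. Let $\mu(x,z)$ be the number of paths $x,y,z$ in which $x$ is higher than both $y$ and $z$. Classifying butterflies by their highest vertex shows that the global count is $\sum_{x,z}\binom{\mu(x,z)}2$. By (2), there are $O(\alpha m)$ such paths.

As in [13], we retrieve these paths from $z$. For each $y\in N(z)$, the eligible vertices $x$ form a prefix of $N(y)$. If $\deg z\le\sqrt m$, we obtain the values $\mu(x,z)$ by merging these prefixes. Otherwise, every eligible $x$ is among the first $2\sqrt m$ vertices, and we keep their counters in a dictionary.

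**Theorem 5.8.** *On degree-ordered inputs, the global butterfly count can be computed in $O(\alpha m\log m)$ work and $O(\sqrt m)$ words.*

## 6 Related Work

The $O(\alpha m)$ bound for 4-cycles goes back to Chiba and Nishizeki [7]. K. Wang et al. [13] give a cache-efficient version, and Shi and Shun [12] give work-efficient parallel algorithms for global and local counts. Burkhardt and Harris [6] reduce the space for the global count to $n$ words without sorting the input, and adapt their algorithm to local counts. Deeds et al. [8] study upper bounds on the space and time of general sum-product queries, in a model that charges for storing the output.

Earlier lower bounds for butterflies that we know of use a hardness hypothesis or a more restricted class of algorithms. Kirkpatrick and Mathialagan [9] show that the Chiba–Nishizeki bound is tight for 4-cycle enumeration, over a range of arboricities, under the 3SUM hypothesis. Alman and Vassilevska Williams [2] have since refuted that hypothesis. Z. Wang et al. [14] study the I/O complexity of butterfly counting within the class of semi-witnessing algorithms. Our bounds need no hypothesis and allow arbitrary computation, including fast matrix multiplication. They do rely on there being many outputs, and so they do not apply to the global count.

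The stage argument in Lemma 3.1 is due to Borodin and Cook [5]. The closest earlier result is Abrahamson's $\Omega(n^4)$ bound on the time–space product for multiplying three $n\times n$ matrices [1]; see Beame et al. [3] for a recent account. The case $k=\Theta(n)$ of Theorem 4.5 is essentially that bound expressed for graphs, and our proof extends his approach to lower densities. The bounded-arboricity construction of Section 4.1 and the matching algorithm are, to our knowledge, new.

## 7 Conclusion

For every fixed arboricity $\alpha\ge2$, we have determined the work–space tradeoff for exact local butterfly counting, up to polylogarithmic factors, with read-only input and write-only output. Near-linear work is possible with $O(\sqrt m)$ words at arboricity two, and needs nearly linear space from arboricity three on. On denser graphs, improving the $O(\alpha m)$ bound for per-edge counts by a factor $f$ requires $\Omega(nf/\log m)$ words. Our matching algorithm is sequential, and we have not determined the span attainable along the tradeoff. The full tradeoff for polynomially large arboricity also remains open.
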